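# The Louvain Algorithm Has Superpolynomial Smoothed Complexity, from Singletons and in Every Node Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The Louvain algorithm is the standard heuristic for modularity maximization. A natural explanation of its speed is that slow instances need finely tuned weights, which a little noise destroys. We show that noise alone does not guarantee a polynomial running time. We construct graphs with $n$ nodes and polynomially bounded positive weights, and add independent uniform noise on $[-1,1]$ to every existing edge. With probability tending to 1, the algorithm then makes $n^{\Omega(\log n)}$ moves, when run in exact arithmetic and without a stopping threshold. The bound holds from the usual singleton partition and for every order in which the sweeps visit the nodes. The graph forces the algorithm to measure the noise and cancel it.

## 1 Introduction

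Large graphs are usually clustered by local search. The Louvain algorithm [4] moves one node at a time to the cluster that most increases the modularity [14], then contracts the clusters and starts again. It needs few sweeps on real and synthetic networks [3], and one would like a theorem that explains why.

Our starting point is the work of Hollocou, Bonald and Lelarge [9] on soft modularity. Their gradient update becomes a Louvain update once its step size exceeds $w/\delta$. Here $w$ is the total weight, and $\delta$ is the smallest gap between the scores that a node gives to two sets of nodes. They ensure that $\delta>0$ by adding a small noise to the weights. This removes exact ties, but $\delta$ is a minimum over exponentially many sets and remains tiny. What matters for the running time is whether the algorithm ever meets these near-ties. Finding one is a random number partitioning problem, so one might expect a greedy algorithm to miss them all.

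We prove that, on suitable graphs, the algorithm finds such near-ties by itself and then spends $n^{\Omega(\log n)}$ moves on them. This lower bound has four features:

1. it concerns the standard modularity, with positive weights;
2. the algorithm starts from singletons and always takes the best move of the visited node;
3. it holds for every visiting order, whether fixed, random or adaptive;
4. it holds with high probability over the noise.

Properties 2 and 3 mean that no adversary helps the algorithm after the noise is drawn. The earlier superpolynomial smoothed bound of Michel and Scott [12], for a Max-Cut heuristic, needs moves chosen with knowledge of the noise.

The construction has two parts. One level of the algorithm runs a program that uses a node hesitating between two clusters as a balance. By repeated weighings, it assembles clusters whose interactions are prescribed far more accurately than the size of the noise. At the next level, these clusters form a counter.

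Sections 2 and 3 give the notations and the related work. Section 4 states the main theorem and describes the counter. Section 5 shows how to program the algorithm, Section 6 explains how to weigh accurately, and Section 7 puts these tools together. Section 8 discusses the scope of the result. The longer proofs are in the appendices.

## 2 Notations

Let $G$ be an undirected graph with weight matrix $W$. We write $w_i=\sum_j W_{ij}$, $w=\sum_i w_i$ and $\mathrm{Vol}(C)=\sum_{i\in C}w_i$. The *coupling* of two distinct nodes is
$$J(i,j)=W_{ij}-\frac{w_iw_j}{w},$$
and we extend it additively to disjoint sets. The *value* of a cluster $C$ for node $i$ is $J(i,C\setminus\{i\})$. A move of $i$ changes the modularity by $2/w$ times the change in value. A cluster of positive value always contains a neighbor of $i$.

The Louvain algorithm proceeds by *levels*. A level starts from singletons and performs *sweeps*, each of which visits every node once. The visited node moves to a neighboring cluster of largest value, if this strictly increases the modularity. The level ends after a sweep without moves. The clusters are then contracted, with their internal weights kept as loops, so that volumes and couplings add up. The algorithm stops after a level without moves. An *execution* is any such run, with an arbitrary order in each sweep.

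Each edge has a *nominal* weight $W^\circ_{ij}\ge 2$. Its actual weight is $W^\circ_{ij}+\xi_{ij}$, where the $\xi_{ij}$ are independent and uniform on $[-1,1]$. Non-edges are not perturbed. Our graphs depend on a large even integer $m$, and $a\pm b$ denotes a number within $b$ of $a$.

## 3 Related work

### 3.1 Modularity optimization

Maximizing the modularity is NP-hard [5]. Cohen-Addad et al. [7] prove fast recovery for Louvain's local moves, from a random bisection, in a range of two-community block models. Bläsius and Fischbeck [3] study the number of sweeps experimentally. These results concern particular families of graphs, whereas smoothed analysis [16] perturbs an arbitrary one.

### 3.2 Smoothed analysis of local search

For Max-Cut, single-node moves have quasi-polynomial smoothed complexity on all graphs [8, 6], and polynomial smoothed complexity on complete graphs [1]. Bibak et al. [2] extend the quasi-polynomial bound to a constant number of parts.

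Michel and Scott [12] prove a smoothed lower bound of $2^{\Omega(\sqrt n)}$ when three nodes may move at once. They create near-ties using Lueker's theorem on random subset sums [11]. Their long runs depend on well-chosen moves, and they observe that the greedy rule avoids them. Our bound is smaller, but the algorithm cannot avoid it. We know of no earlier smoothed lower bound with this property for Louvain.

We borrow three ideas. Our counter is a variant of the Max-Cut instance in [12, Section 2], which simplifies that of [13], with weights changed to tolerate relative errors. Our weighing procedure adapts the differencing method of Karmarkar and Karp [10], whose accuracy on $N$ random numbers is $N^{-\Theta(\log N)}$ [17]. Finally, the ability of symmetric threshold networks to simulate circuits is classical [15].

## 4 Main result and threshold networks

**Theorem 4.1.** *There are constants $c,C>0$ and loopless graphs, with arbitrarily large numbers $n$ of nodes and nominal weights in $[2,n^C]$, with the following property. With probability $1-o(1)$ over the noise, every execution of the Louvain algorithm makes at least $n^{c\log n}$ moves.*

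Since a sweep contains at most $n$ moves, the number of sweeps is also $n^{\Omega(\log n)}$. After rescaling, the weights lie in $[0,1]$ and have densities bounded by some $\phi=n^{O(1)}$. Hence no bound polynomial in $n$ and $\phi$ is possible. The theorem is proved in Section 7.

We first describe a structure on which the algorithm behaves as a threshold network. A node without neighbors plays no role in the moves, and we ignore such nodes here.

**Definition 4.2.** *A network consists of two hub nodes $h,h'$, a set of switches, and a set of homes. Each switch $x$ owns one home, with which it has coupling $H_x>0$. There may also be homes without an owner, and other nodes. Let $S$ be the sum of all the $H_x$ and of $|J|$ over the pairs that contain no home. We require:*

- *(N1) a home has coupling less than $-2S$ with every node except its owner;*
- *(N2) $J(h,h')>2\sum_y\big(|J(h,y)|+|J(h',y)|\big)$;*
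- *(N3) each switch $x$ has $J(x,h),J(x,h')\le 0.6H_x$ and $\sum_{y\neq x}|J(x,y)|\le 0.1H_x$.*

*In these sums, $y$ is neither a home nor a hub node.*

The *hub* is the cluster that contains both $h$ and $h'$, once there is one. The *advantage* of a switch $x$ is the value of the hub for $x$, minus $H_x$.

**Lemma 4.3.** *During a level on a network, a home never shares a cluster with a node other than its owner. The hub forms at the first visit of $h$ or $h'$, and these two nodes make no other move. A visited switch goes to (or stays in) the hub if the hub exists and its advantage is positive. It goes to (or stays with) its home if the hub does not exist or its advantage is negative.*

*Proof.* We argue by induction on the visits. The current cluster of any node has value at least $-S$, and that of a home has value at least 0. By (N1), no node joins a foreign home, and no home joins a foreign node. By (N2), the best cluster for each hub node is the one containing the other. For a switch $x$, the cluster of its home has value $H_x$. By (N3), every other cluster except the hub has value at most $0.7H_x$. □

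**Proposition 4.4.** *For each $q\ge1$ there is a symmetric matrix $\tau$ of order $\nu=12q+4$, with nonzero entries of magnitude in $[1,10^{q+6}]$, such that the following holds for all $\gamma>0$. Suppose that $\nu$ nodes of a graph have couplings*
$$J(a,b)=\gamma\big(\tau_{ab}(1\pm10^{-6})\pm10^{-3}/\nu\big),$$
*and that all couplings involving another node are at most $-\gamma10^{q+6}$. Then a level on this graph makes at least $3^q$ moves, in any order.*

*Proof.* In Appendix A we build a network of $q+1$ modules, each of which runs the previous one three times. □

We need $q$ of order $\log^2 n$. The smallest couplings of the counter are then far below the noise, so the algorithm has to manufacture them.

## 5 Weighing programs

Our programs handle two kinds of *objects*. An *item* is a pair of adjacent nodes, and a *comparator* is a single node. Each comparator is joined by an edge to a private item, its *tag*. Every other item is joined to at most one comparator, by one edge of nominal weight in $[2,2m^2]$. There are no other edges between objects.

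A *load* is a pair $X=(P,P')$ of disjoint sets of objects. For an additive function $f$ we write $f(X)=f(P)-f(P')$. A load is negated by exchanging its sides, and disjoint loads are added by taking unions.

**Definition 5.1.** *A weighing of a load $X$ by a comparator $u$ returns the sign of $c_u+J(u,X)$, where $c_u$ is a fixed offset. The load contains neither $u$ nor its tag. It may contain one other comparator, if the tag of that comparator is on the same side. A program is a Boolean circuit that chooses weighings adaptively. It outputs disjoint sets $U_1,\dots,U_\nu$ of objects, each made of one comparator, its tag, and other items.*

The next result uses loops, which we remove in Section 7.

**Proposition 5.2.** *Consider $m^{O(1)}$ objects and a program of size $m^{O(1)}$. There is an integer $K=m^{O(1)}$, at least the number of object nodes, with the following property. Let $m^{-O(1)}\le\rho\le1/5$, let $D$ be any sufficiently large fixed power of $m$, and prescribe a nominal volume in $[D/2,2D]$ for each object. One can choose the weights of the item edges and tag edges, and add $K$ control nodes, one isolated node and a loop at every node, so that:*

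1. *The nominal weights lie in $[2,m^{O(1)}]$, the nominal volumes are as prescribed, and $w^\circ=D^2/\rho$. Each control node is adjacent to all non-isolated nodes. Each loop carries at least $9/10$ of the nominal degree of its node.*
2. *For any noise bounded by 1 on edges and by 2 on loops, and in any order, a level ends with the outputs $U_1,\dots,U_\nu$ among its clusters. Every other cluster has coupling at most $-1$ with each of the remaining clusters.*
3. *The offsets are $c_u=J(u,A)-J(u,B)$. Here $A$ and $B$ are two fixed pairs of control nodes, with equal nominal volumes and equal nominal weights to $u$.*

*Proof.* In Appendix B, a network evaluates the circuit and moves objects to the clusters of $A$ and $B$. A clock that waits for the moves of one node makes the timing independent of the order. □

## 6 Differencing with a balance

A program never sees the weights. It only learns signs, through a balance with an unknown offset. We show that this is enough to build very small calibrated loads.

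Let $r=\lfloor\kappa\log m\rfloor$, where $\kappa>0$ is a small absolute constant. A *stock* is a set of $2m^{23}$ items that carry i.i.d. numbers $x_i$, of mean $\mu$ and variance $\sigma^2$. We assume that $x_i-\mu$ is a sum of independent uniform variables on $[-1,1]$, with coefficients 1 or 2. A *step of order $j$* is a load $X=(P,P')$ such that
$$|P|=|P'|=2^jm^2,\qquad x(X)=(1\pm m^{-1/2})\,\frac{\sigma m^{1-j}}{20}.$$

**Lemma 6.1.** *Let $1\le d\le 3r$. Circuits of size $m^{O(1)}$, which only ask for signs of $c+x(X)$ and do not depend on the law of the $x_i$, can find $m^4$ steps of each order $1,\dots,d$, all disjoint, in the following two situations.*

*(a) The offset $c$ is independent of the stock, $|c|\le\sigma m/10$, and the answers are exact. Then with probability $1-m^{-\omega(1)}$ the circuit succeeds. It also finds a further disjoint load $T$, the tare, with $|c+x(T)|\le\sigma m^{1-d}$.*

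*(b) The offset is zero. Let $\theta=\sigma m^{O(1)-d-r}$. Then with probability $1-m^{-\omega(1)}$, the circuit succeeds on every sequence of answers that are correct whenever $|x(X)|>\theta$.*

*Proof.* In Appendix C we sort loads into cells, using other loads as a ruler, and subtract loads that fall in the same cell. Each round divides the scale by $m$ and keeps a constant fraction of the loads. □

A *kit* of depth $d$ consists of these steps and of $m^8$ *coarse pairs*. The two items of a coarse pair carry numbers distributed as $x_1-\sigma m^2/2$ and $x_1+\sigma m^2/2$. A *selection* contains one side of each step and one item of each coarse pair. All selections have the same even cardinality $k\in[m^8,2m^8]$, because $2^d\le m$ for small $\kappa$.

**Lemma 6.2.** *Suppose that the number on every item of a kit is within $\sigma m$ of its mean. Let $|t-k\mu|\le\sigma m^{10}/4$. Given comparisons between $x(S)$ and $t$ that are correct up to the error $\theta$ above, a circuit of size $m^{O(1)}$ finds a selection $S$ with $x(S)=t\pm\sigma m^{1-d}$.*

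*Proof.* Start with the lighter side of every pair and step. Then
$$x(S)\le k\mu-\sigma m^{10}/2+k\sigma m<t.$$
Exchanging all the coarse pairs would likewise overshoot $t+\theta$. Exchange them one at a time, and undo the first exchange reported to overshoot. The remaining gap is at most $2\sigma m^2$.

Do the same with the steps of orders $1,\dots,d$. Order 1 uses $O(m^2)$ steps and each later order uses $O(m)$, so the supply suffices. The final error is at most one step of order $d$, plus $\theta$. □

We call this operation *fitting* the kit to $t$.

## 7 Cancelling the noise

We can now make the algorithm build any small signed instance, to superpolynomial accuracy.

**Theorem 7.1.** *Let $\tau$ be a symmetric matrix of order $2\le\nu\le\log^3m$, whose nonzero entries have magnitude in $[m^{-r/2},1]$. There is a loopless graph with between $m$ and $m^{O(1)}$ nodes, and nominal weights in $[2,m^{O(1)}]$, for which the following holds with probability $1-o(1)$. In every execution, the graph of the third level has nodes $U_1,\dots,U_\nu$ with*
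$$J(U_a,U_b)=\tau_{ab}(1\pm m^{-1/3})\pm m^{O(1)-r}\qquad(a\ne b),$$
*and all its other couplings are at most $-1$.*

*Proof.* See Appendix D. The main difficulty is the term $\mathrm{Vol}(U_a)\mathrm{Vol}(U_b)/w$, which no single node can sense. We make the volume of each $U_a$ an almost exact integer multiple of the degree of its comparator. That comparator can then reproduce the term on its balance. □

*Proof of Theorem 4.1.* Take $q=\lfloor(r/4)\log_{10}m\rfloor$ and $\gamma=m^{-r/2}$. Then $\nu=12q+4=O(\log^2m)$, and $\gamma10^{q+6}\le1$ for large $m$. Apply Theorem 7.1 to $\gamma\tau$, where $\tau$ is the matrix of Proposition 4.4. The additive error $m^{O(1)-r}$ is $o(\gamma/\nu)$, so the proposition applies to the third level. This level makes at least $3^q=m^{\Omega(\log m)}$ moves, and $m\le n\le m^{O(1)}$. □

## 8 Conclusion

A small noise removes exact ties from modularity optimization, but it does not keep the Louvain algorithm away from near-ties. Neither the singleton initialization nor shuffling the nodes restores a polynomial bound.

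The result is asymptotic and its exponents are large, so it makes no prediction about graphs of practical size. Most moves of the counter gain only $n^{-\Omega(\log n)}$. An implementation that ends a level when a sweep gains less than $\epsilon$ makes $O(1/\epsilon)$ sweeps per level and escapes the bound, though it may stop before a local optimum. Our theorem shows that noise cannot replace such a threshold. It does not cover the soft updates of [9].

We do not know whether the bound can be made exponential, or whether it holds for the first level alone.

## A Proof of Proposition 4.4

**A spin system.** We use spins in $\{-1,+1\}$, grouped into modules $0,\dots,q$. Module 0 is a single spin, which is both its first and its last spin. Module $j\ge1$ has spins $s_1,\dots,s_6$. Let $\alpha$ and $\beta$ be the first and last spins of module $j-1$. In units of $10^{j-1}$, the weights $p$ are:

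- $16,16,13,13,10$ along the path $s_1,\dots,s_6$;
- $2,-2,2$ between $\alpha$ and $s_1,s_3,s_5$;
- $1,-1,1$ between $\beta$ and $s_2,s_4,s_6$.

The first and last spins of module $q$ have external fields $2\cdot10^q$ and $-10^q$. The *field* on a spin is the weighted sum of its neighbors plus its external field. A spin is *unstable* if its sign differs from that of its field.

Say that module $j$ has *input* $(t,t')$ if the fields it receives from above are $2\cdot10^jt$ on its first spin and $10^jt'$ on its last spin. We claim the following for $t=\pm1$.

(i) If all spins of modules $0,\dots,j$ equal $t$ and the input is $(t,\pm1)$, they are all stable.

(ii) If they all equal $-t$ and the input is $(t,-t)$, exactly one of them is unstable at a time, until they all equal $t$. This takes at least $3^j$ flips. The last spin of module $j$ flips once, at the very end.

Moreover, in all these states, the fields in module $i\le j$ have magnitude at least $10^{i-1}$.

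For $j=0$ the field is $2t\pm1$, and the claims hold. Let $j\ge1$ and, by symmetry, $t=1$. In case (ii), the fields on $s_1,\dots,s_6$, in units of $10^{j-1}$, are
$$20+16s_2+2\alpha,\qquad 16s_1+16s_3+\beta,\qquad 16s_2+13s_4-2\alpha,$$
$$13s_3+13s_5-\beta,\qquad 13s_4+10s_6+2\alpha,\qquad 10s_5-10+\beta.$$
Call *state $k$* the one in which exactly the first $k$ spins are positive. For $k=0,\dots,6$, the input of module $j-1$ is
$$(-,-),\ (+,-),\ (+,+),\ (-,+),\ (-,-),\ (+,-),\ (+,+).$$

In state $k$, every $s_i$ with $i\notin\{k,k+1\}$ is stable, with margin at least 19. For $i\in\{k,k+1\}$, the field is at least 1 if $i$ is odd, and equals $\beta,-\beta,\beta$ for $i=2,4,6$.

If $k$ is even, the lower modules are at rest by (i). The spin $s_k$, if it exists, is stable, and $s_{k+1}$, if it exists, flips. If $k$ is odd, the lower modules run by (ii), and $s_{k+1}$ becomes unstable exactly when they finish. There are three such runs, which proves (ii). State 6 is stable, and remains so if $-10$ is replaced by $+10$, which proves (i).

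**The network.** Make each spin $x$ of module $j$ a switch, with $H_x=10^{j+3}$. Let $e_x$ be its external field, and set
$$\tau_{xy}=2p_{xy},\qquad \tau_{xh}=\tau_{xh'}=\tfrac12\Big(H_x+e_x-\sum_yp_{xy}\Big),\qquad \tau_{hh'}=10^{q+5}.$$
A home has coupling $H_x$ with its owner $x$, and $-10^{q+6}$ with all other nodes. The total number of nodes is $2(6q+1)+2=\nu$.

Since $|e_x|+\sum_y|p_{xy}|\le 9\cdot10^j$, conditions (N1)–(N3) hold, also with the allowed errors. The other nodes of the graph count as homes without an owner.

Read $+1$ as "in the hub". Then the advantage of $x$, divided by $\gamma$, is its field up to an error smaller than $10^{j-1}$. No switch is in the hub when the hub forms. By Lemma 4.3, the level therefore follows the run (ii) for $j=q$, and it cannot end before that run does. □

## B Proof of Proposition 5.2

In this appendix, $n$ is the number of nodes of the graph being built. It depends only on the objects and the program. Let $R=1000n$. We first specify *design couplings*, in units of $10nm^2$. Unspecified design couplings are zero.

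We check at the end that each actual coupling is within $3m^2$ of its design. Hence a comparison between two clusters with a design margin of one unit has the designed outcome. Note also that $n$ couplings of magnitude at most $3R^k$ sum to less than $R^{k+1}/100$.

### The network

Each switch has coupling $R^6$ with its home and $(R^6+b)/2$ with each hub node, where $b$ is its *bias*. The hub nodes have coupling $R^7$. A home has coupling $-R^8$ with every node except its owner. All other couplings and all biases will have magnitude at most $R^5$, so Lemma 4.3 applies. The advantage of a switch is its bias plus its couplings to the members of the hub other than $h,h'$.

**Gates.** A *literal* states that some node is, or is not, in the hub. A *gate* for a conjunction of literals consists of two switches $g,\hat g$ with coupling $R^5$. The bias of $\hat g$ is $-R^5/2$. The switch $g$ has coupling $2$ with the node of each positive literal and $-2$ with the node of each negative literal. Its bias is 1 minus twice the number of positive literals.

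All further couplings of $\hat g$ have magnitude at most $2R^4$, so $\hat g$ follows $g$. While $\hat g$ is outside the hub, the advantage of $g$ is 1 minus twice the number of false literals. Once both switches are in the hub they stay there, and we say that the gate has *fired*. Other parts of the construction read a gate only through $\hat g$, so they cannot disturb it.

**Clock.** We add gates $g_1,g_2,\dots$ and one more switch, the *metronome*. It has bias $-R$ and coupling $(-1)^{i+1}2R$ with $\hat g_i$. Gate $g_1$ has no literal. Gate $g_{i+1}$ requires that $g_i$ has fired, and that the metronome is inside the hub if $i$ is odd and outside if $i$ is even.

Each firing reverses the sign of the metronome's advantage, and the next gate waits for the resulting move. Thus the level cannot end before the last clock gate fires. The metronome moves at most once per sweep. So, in any order, twelve consecutive clock intervals contain ten complete sweeps. We call such a stretch a *period*.

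The first period is idle. Every gate outside the clock is assigned a later period of its own, through two literals: the clock gate opening the period has fired, and the one closing it has not. If its other literals are constant during the period, the gate fires within two complete sweeps when they are all true, and never fires otherwise. The network can therefore evaluate any Boolean circuit.

### Driven nodes

There are $\nu+2$ *sites*: two *pans* and $\nu$ *bins*. Each site has a *post*, which is a pair of nodes, and a *loader* node. The posts of the pans are $A$ and $B$. Each comparator has a *reader* node. These nodes and the object nodes are *driven*. They have no homes, and their design couplings are as follows.

| Pair | Coupling |
|---|---|
| the two nodes of an item or of a post | $R^3$ |
| a loader and the first node of its post | $R^2$ |
| a loader and any item node | $R$ |
| a comparator and the first node of $A$, or of $B$ | $R$ |
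| a comparator and the first node of its tag | $2R$ |
| a reader and its comparator | $R$ |
| a reader and the first node of $A$ | $R$ |

A driven node has a *setting*: $R^4$ (held), $-R^4$ (released) or, for readers, $3R/2$ (probing). Initially the posts are released and all other driven nodes are held. A driven node is coupled to each hub node by half of its initial setting.

A *command* changes the setting of one node, item or post. It is a gate whose switch $\hat g$ is coupled to the nodes concerned by the difference between the new and old settings. The circuit decides which commands fire. Each post has only one command, which holds it at the end.

The value of the hub for a held or released node is thus its setting, up to $R^4/50$. After the first sweep, every switch is at home or in the hub. From then on, a held node goes to the hub when visited.

During the first sweep, a post node can only join its partner or the unvisited switch $\hat g$ of its own command. No hub node and no node of another post enters those clusters. So after two sweeps, each post forms a cluster of its own and all other driven nodes are in the hub. We identify each site with the cluster of its post.

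**Placing an item.** Assume that all comparators are held. Release the loader of the site, which goes to its post. Then release the item. Whichever of its nodes is visited first joins the loader, and the other follows. Finally, hold the loader again. The item now stays at the site until it is held, because its internal coupling $R^3$ exceeds the value of any other site.

**Weighing.** Place the items of $P$ in the pan of $A$ and those of $P'$ in the pan of $B$. If the load includes a comparator, release it. It joins its tag, since $3R>R$.

Now release $u$. Both pans have design value $R$ for $u$, and every other cluster has design value at most 0. The pans contain only the posts and the load. So $u$ settles in the pan indicated by the sign of
$$J(u,A\cup P)-J(u,B\cup P')=c_u+J(u,X).$$

Next, set the reader of $u$ to probing. If $u$ is with $A$, that pan has value $2R$ and the reader joins it, which only reinforces the choice of $u$. Otherwise both pans have value $R$ and the reader stays in the hub. A gate records which case occurred. Then the reader, the comparators and the items are held again.

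**Output.** Place the items of $U_a$ in bin $a$, for every $a$. Release the comparators of the $U_a$, which join their tags. Then hold all the posts, which leave for the hub. When the clock stops, no node can move. The clusters are the $U_a$, the hub, the clusters of the homes, and the isolated node.

The hub has negative coupling with each $U_a$, because all nodes of $U_a$ are released. The cluster of a home has negative coupling with every other cluster, because of the terms $-R^8$. These couplings are all below $-1$, as are those of the isolated node defined next.

### Realizing the couplings

All nodes other than object nodes and the isolated node are control nodes. Let $\Omega=10nm^2R^8$ and $w^\circ=D^2/\rho$. Give each comparator its prescribed nominal degree, and each node of an item half the prescribed volume of the item. Give each control node nominal degree $4D(\Omega+2)/\rho$.

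For each pair of non-isolated nodes that includes a control node, let $W^\circ_{xy}$ be $w^\circ_xw^\circ_y/w^\circ$ plus the design coupling. This is at least 2. The item edges and tag edges get their design couplings as nominal weights.

Take $D$ so large that $D\ge1000n\Omega$ and that all the degrees above are at most $w^\circ/n^2$. The edges then use less than a tenth of each nominal degree, and a loop supplies the rest. The loop of the isolated node brings the total weight to $w^\circ$.

The noise changes a degree by at most $n+2$, and $w$ by $O(n^2)$. So it changes $w_xw_y/w$ by less than 1 for non-isolated $x,y$. Couplings that involve a control node are therefore within 2 of their design. Between object nodes we have $w_xw_y/w\le1$, and the edges not included in the design weigh at most $2m^2+1$. All errors are below $3m^2$, as required. □

## C Proof of Lemma 6.1

We may assume $\sigma=1$. Let $s_j=m^{1-j}$. Let $\psi_0$ be the density of $N(0,2)$, and let $\psi_j(y)=(2-|y|)_+/4$ for $j\ge1$. Write $\Psi_j$ for the distribution functions. These densities are Lipschitz, and bounded below on $[-1,1]$, by absolute constants. Put $\varepsilon_j=C^{j+1}/m$ for a large absolute constant $C$.

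**Invariant.** Round $j$, for $0\le j<d$, starts with at least $C^{-j}m^{21}$ disjoint loads, called *blocks*, with $2^jm^2$ items on each side. The *history* consists of $c$, the numbers $x(X)$ of the blocks used so far as rulers or step candidates, and the cells of the other blocks. These terms are defined below.

Given the history, the numbers $x(X)/s_j$ of the current blocks are independent. The density and the distribution function of each are uniformly within $\varepsilon_j$ of $\psi_j$ and $\Psi_j$. We also have a tare $T$, whose number is determined by the history, such that
$$e=(c+x(T))/s_j\quad\text{satisfies}\quad|e|\le1/10.$$

For $j=0$, split the stock into $m^{21}$ blocks and take $T$ empty. Each block is a sum of at least $2m^2$ independent uniform variables with coefficients $\pm1$ or $\pm2$. The Berry–Esseen theorem and its local version for densities give the invariant, with error $O(1/m)$.

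We choose $\kappa$ so that $C^{3r+2}\le m^{1/2}$ for large $m$. We now describe round $j$, with all numbers divided by $s_j$.

**Ruler.** Set aside $m^9$ blocks, and let $\bar F$ be the average of their distribution functions. Apply Hoeffding's inequality on a grid of $O(m^4)$ quantiles. With probability $1-e^{-\Omega(m)}$, the empirical distribution function is uniformly within $m^{-4}$ of $\bar F$.

For $|a|\le1/2$, let $t(a)$ be the $\lceil m^9\Psi_j(a)\rceil$-th smallest ruler number. Then $\bar F(t(a))=\Psi_j(a)\pm2m^{-4}$, so $t(a)=a+O(\varepsilon_j)$. Within distance $O(\varepsilon_j)$ of $a$ we have $\bar F'=\psi_j(a)(1+O(\varepsilon_j))$. Therefore
$$t(a')-t(a)=(a'-a)(1+O(\varepsilon_j))\qquad\text{if }m^{-2}\le a'-a\le2/m.\tag{1}$$

Given another block with number $y$, we weigh it, together with the tare, against each ruler block. Counting the positive answers tells us whether $e+y>t(a)$. The *cell* $[a,a']$ is the interval of those $y$ with $t(a)<e+y\le t(a')$. It lies in $[-0.7,0.7]$, and it is determined by the history and the ruler.

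**Steps.** Use half of the remaining blocks as step candidates, and let $b=1/(20m)$. A candidate falls in each of the cells $[0,m^{-2}]$ and $[b,b+m^{-2}]$ with probability $\Omega(m^{-2})$. With probability $1-e^{-\Omega(m)}$, each of these cells receives $2m^4$ candidates.

By (1), a block of the second cell minus a block of the first has number $b(1+O(\varepsilon_j))$. This load is a step of order $j+1$. We output $m^4$ such steps and keep the others for the tare.

**Tare.** In case (a), add spare steps to $T$, with the sign opposite to that of $c+x(T)$, until this sign changes. This uses at most $3m$ steps and leaves $|c+x(T)|\le s_{j+1}/10$. In case (b), the tare stays empty.

**Differencing.** Cut $[-1/2,1/2]$ into intervals of length $2/m$, and sort the other half of the blocks into the corresponding cells. With probability $1-e^{-\Omega(m)}$, a constant fraction of them fall in some cell. Pair the blocks of each cell in index order, and subtract the two blocks of each pair. For large $C$, this leaves enough blocks for round $j+1$.

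The pairing depends only on the cells. So, given the new history, the paired numbers are independent, and each has its previous law conditioned on its cell. By (1), a cell has length $\ell=(2/m)(1+O(\varepsilon_j))$. The conditional density on it is $(1+O(\varepsilon_j))/\ell$, because $\psi_j$ is Lipschitz and bounded below there. A difference thus has density
$$(1+O(\varepsilon_j))\,(\ell-|y|)_+/\ell^2 .$$
After the difference is multiplied by $m$, its density is $\psi_{j+1}+O(\varepsilon_j)$, with support in $[-3,3]$. The implied constants are absolute, so the invariant holds at round $j+1$ if $C$ is large.

The ranks $\lceil m^9\Psi_j(a)\rceil$ that we use can be wired into the circuit. This proves (a), and also (b) for exact answers.

**Inexact answers.** In case (b), every query compares two blocks of the same round. Given the history, their difference has density $O(1/s_j)$ in the original units. So the probability that the exact run meets a query with $|x(X)|\le\theta$ is at most
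$$m^{O(1)}\theta/s_d=m^{O(1)-r}.$$
Outside this event, every allowed sequence of answers is the exact one. □

## D Proof of Theorem 7.1

### The graph

We use comparators $u_1,\dots,u_\nu$ and one more comparator $z$, each with its tag. We also use:

- for each comparator, a stock joined to it by edges of nominal weight $m^2$;
- for each ordered pair $a\ne b$, an *edge kit* of depth $r$ joined to $u_a$, whose numbers are the edge weights, with $\mu=m^2$ and $\sigma=1/\sqrt3$;
- polynomially many *volume kits* of depth $2r$, whose numbers are the volumes of their items, and polynomially many spare items. These are joined to no comparator.

The graph contains the stock and the coarse pairs of each kit, and the program finds the steps. Let $k_1$ and $k_2$ be the sizes of a selection from a volume kit and from an edge kit. Put
$$L=k_1+(\nu-1)k_2+2,\qquad \rho=2k_2m^2/L^2 .$$
The integer $L$ is even. We apply Proposition 5.2 to the program below, whose size does not depend on $K$ or $D$, and we take $D\ge n^5$.

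All objects have nominal volume $D$, except the coarse items of the volume kits. These have nominal volumes $D-\sigma_1m^2/2$ and $D+\sigma_1m^2/2$, where $\sigma_1=\Theta(\sqrt K)$ is the standard deviation of the volume of a spare item.

To remove the loops, replace the loop of each node $x$ by an edge of half its nominal weight, leading to a new node $\tilde x$. This edge is the only one at $\tilde x$, and it carries more than three quarters of the degree of $x$. So, in any order, each of the two nodes prefers the cluster of the other. The first level merges exactly these pairs. The second level thus runs on the graph of Proposition 5.2, with twice a uniform variable as the noise on each loop.

The items in the stock of a volume kit share no edge, so their volumes are i.i.d. and of the form required in Section 6. Every object has $O(K)$ incident edges. By Hoeffding's inequality, we may assume that all object volumes are within $\sigma_1m$ of their nominal values.

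### The program

**1. Taring.** For each comparator $u$, apply Lemma 6.1(a) to its stock, with $x_i=J(u,i)$, $c=c_u$ and $d=3r$. These numbers are not exactly independent, and we justify the application as follows.

Let $\xi$ be the noise on the edges from $u$ to its stock and to the first node of $A$, and condition on all the other noise. We have
$$w_u=D+O(n),\qquad \mathrm{Vol}(i)=D+O(n),\qquad w=D^2/\rho+O(n^2),$$
and $\mathrm{Vol}(A)-\mathrm{Vol}(B)=O(n)$. Hence, for some constant $c_0$ with $|c_0|\le3$, the vector formed by the $x_i-(m^2-\rho)$ and by $c_u-c_0$ equals $\xi+e(\xi)$. Here the coordinates of $e$ and their partial derivatives are $O(n/D)$.

The map $\xi\mapsto\xi+e(\xi)$ is injective on the cube, with Jacobian at least $1/2$. It sends $\xi$ outside the cube with probability $O(n^2/D)$. So the failure probability is at most twice that for independent uniform variables, plus $O(n^2/D)$.

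From now on, every weighing by $u$ includes its tare. It returns the sign of
$$W(u,X)-\frac{w_u}{w}\mathrm{Vol}(X)\pm m^{1-3r}.\tag{2}$$

**2. Copying volumes.** On loads not adjacent to $z$, formula (2) lets $z$ compare volumes with error $m^{O(1)-3r}$. By Lemma 6.1(b), the program finds the steps of all the volume kits. By Lemma 6.2, it can fit them with error $m^{O(1)-2r}$.

A *copy* of an object $y$ is a load, adjacent to no comparator, whose volume is $\mathrm{Vol}(y)\pm m^{O(1)-2r}$. To copy an item $y$ of nominal volume $D$, take a fresh set $Z$ of $k_1-1$ spare items. Fit a fresh volume kit to $\mathrm{Vol}(y)+\mathrm{Vol}(Z)$, obtaining $S$. The load $(S,Z)$ is a copy. To copy a comparator, do the same with the comparator, its tag and a negated copy of the tag in place of $y$.

These targets are within $O(k_1\sigma_1m)$ of $k_1D$, so they are in the range of Lemma 6.2. We make one copy of every item of every edge kit, and $L^2/2$ copies of every $u_b$.

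**3. Fitting the edges.** Fix $a\ne b$. Whenever $u_a$ weighs items of the edge kit of $(a,b)$, add a negated copy of each. This cancels their volumes in (2). So $u_a$ compares sums of edge weights with error $m^{O(1)-2r}$, and Lemma 6.1(b) gives the steps of this kit.

From the steps found for $u_a$ in stage 1, form a load $Y$ with
$$J(u_a,Y)=\tfrac12\tau_{ab}(1\pm m^{-1/3}).$$
If $\tau_{ab}=0$, take $Y$ empty. Otherwise, choose the order whose nominal step size is between $m^{1/2}$ and $m^{3/2}$ times smaller than $|\tau_{ab}|/2$. Take the nearest whole number of these steps, with the sign of $\tau_{ab}$.

Now add $-Y$ and the $L^2/2$ copies of $u_b$ to each weighing. By (2), this compares the weight between $u_a$ and a selection with the target
$$t_{ab}=\frac{L^2w_{u_a}w_{u_b}}{2w}+J(u_a,Y),$$
with error $m^{O(1)-2r}$. By the choice of $\rho$, we have $t_{ab}=k_2m^2+O(1)$. Lemma 6.2 therefore gives a selection $S_{ab}$ with
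$$W(u_a,S_{ab})=t_{ab}\pm m^{1-r}.\tag{3}$$

**4. Fitting the volumes.** Let $U_b$ consist of $u_b$, its tag, the sets $S_{ab}$ for $a\ne b$, and a selection from a fresh volume kit. It contains $L$ objects. Fit this selection by letting $z$ weigh $U_b\setminus\{u_b\}$ against $L-1$ copies of $u_b$. The target differs from $k_1D$ by $O(L\sigma_1m)=o(\sigma_1m^{10})$, so it is in range. We obtain
$$\mathrm{Vol}(U_b)=Lw_{u_b}\pm m^{O(1)-2r}.\tag{4}$$
The program outputs $U_1,\dots,U_\nu$. If some stage fails, it produces an arbitrary valid output.

### The third level

There are $m^{O(1)}$ kits and $\nu+1$ comparators, so all stages succeed with probability $1-o(1)$. This event depends only on the noise. By Proposition 5.2, in every execution the second level ends with the clusters $U_a$, and all other couplings between clusters are at most $-1$.

The only edges between $U_a$ and $U_b$ join $u_a$ to $S_{ab}$ and $u_b$ to $S_{ba}$. By (3) and (4),
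$$\begin{aligned}
J(U_a,U_b)&=W(u_a,S_{ab})+W(u_b,S_{ba})-\frac{\mathrm{Vol}(U_a)\mathrm{Vol}(U_b)}{w}\\
&=\tau_{ab}(1\pm m^{-1/3})\pm m^{O(1)-r}.
\end{aligned}$$
This proves the theorem. □
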